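# Worst-Case Matrices for the Interlacing Polynomial Method in Column Subset Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Xu and Xu gave a greedy algorithm that selects $k$ columns of a matrix with squared spectral error at most $\rho_k$, the largest root of an expected characteristic polynomial. We prove that, for complex matrices with any prescribed distinct singular values, $\rho_k$ is the exact minimax error over a broad class of greedy rules. These rules score a column by a continuous, quasi-concave, nowhere locally constant function of the characteristic polynomial of the resulting residual. The result is not asymptotic. It extends to the Frobenius norm, where the minimax error is the volume sampling bound. For the Cai–Xu–Xu algorithm itself we also construct real worst-case matrices, with singular values prescribed up to an arbitrarily small perturbation. Its worst-case approximation ratio in squared spectral norm, on real matrices with $d$ columns, is $(4/j_0^2+o(1))kd$ when $k\to\infty$ and $k=o(d)$. Here $j_0$ is the first zero of the Bessel function $J_0$.

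## 1 Introduction

### 1.1 Column subset selection by greedy pivoting

Let $\mathbf A$ be a real or complex matrix with $d$ columns and rank $t$, and let $1\le k<t$. For $S\subset[d]$, put $\mathbf Q_S=\mathbf I-\mathbf A_S\mathbf A_S^\dagger$. The column subset selection problem asks for a $k$-subset $S$ whose residual $\mathbf Q_S\mathbf A$ is small.

The *spectrum* of $\mathbf A$ is the nonincreasing list $\lambda=(\lambda_1,\dots,\lambda_t)$ of positive eigenvalues of $\mathbf A\mathbf A^*$. It is *simple* if its entries are distinct. We write $\lambda(S)$ for the spectrum of the residual. An *error measure* is one of the functions

$$E_{\rm F}(\mu)=\sum_i\mu_i,\qquad E_r(\mu)=\mu_r\quad(1\le r\le t-k).$$

Thus $E_1$ gives the squared spectral norm and $E_{\rm F}$ the squared Frobenius norm.

For a spectrum $\mu$, define a polynomial $P_\mu$ and a spectrum $T\mu$ with one entry fewer by

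$$P_\mu(z)=\prod_i(1-\mu_iz),\qquad P_{T\mu}(z)=P_\mu'(z)/P_\mu'(0).$$

Cai, Xu and Xu [5] showed that $T^k\lambda$ lists the positive roots of the expected characteristic polynomial of the residual under volume sampling. At step $s$, their algorithm adds to $S$ a column $j$ minimizing

$$E\big(T^{k-s}\lambda(S\cup\{j\})\big),\tag{1}$$

with $E=E_1$. Its output satisfies

$$\|\mathbf Q_S\mathbf A\|_2^2\le\rho_k(\lambda):=E_1(T^k\lambda).\tag{2}$$

The closed-form bound of [5] is an upper estimate for $\rho_k(\lambda)$. We call (1) the *interlacing rule* for $E$. For $E=E_{\rm F}$ it is the derandomized volume sampling of Deshpande and Rademacher [7].

The proof of (2) uses only that the best column is no worse than average. The algorithm has $k$ chances to find a column that is better than average, and a different score might do better still.

**Problem 1.1.** Is there a spectrum for which (2) can be improved, either by a sharper analysis of the algorithm or by a different greedy score?

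### 1.2 Our contributions

We first specify the competing scores. Suppose that the current residual has spectrum $\mu=(\mu_1,\dots,\mu_n)$ and unit left singular vectors $\mathbf w_1,\dots,\mathbf w_n$. A nonzero column $\mathbf r$ of the residual has a *profile* $p$ in the probability simplex $\Delta_n$, given by $p_i=|\mathbf w_i^*\mathbf r|^2/\|\mathbf r\|^2$. Selecting this column leaves the spectrum $\mu[p]$ determined by

$$P_{\mu[p]}(z)=\sum_{i=1}^np_i\,\frac{P_\mu(z)}{1-\mu_iz};\tag{3}$$

see Section 2.3. The *flat profile* $\bar p_i=\mu_i/\sum_l\mu_l$ satisfies $\mu[\bar p]=T\mu$.

**Definition 1.1.** Fix $t$ and $k$. A *pivoting rule* is a sequence of functions $\Phi_1,\dots,\Phi_k$. At step $s$, let $\lambda^0,\dots,\lambda^{s-1}$ be the spectra of the residuals so far. Each column with nonzero residual and profile $p$ receives the score

$$\varphi(p)=\Phi_s\big(\lambda^0,\dots,\lambda^{s-1},\lambda^{s-1}[p]\big).$$

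A *run* selects a column of least score at every step, breaking ties arbitrarily. The rule is *admissible* if the following hold whenever $\lambda^0,\dots,\lambda^{s-1}$ are simple:

- (A1) the score is jointly continuous in $\lambda^0,\dots,\lambda^{s-1}$ and $p$;
- (A2) $\varphi$ is quasi-concave;
- (A3) $\varphi$ is not constant on any nonempty open subset of the simplex.

Condition (A2) says that every list of candidate polynomials contains one that scores no worse than a given weighted average of the list. This is the property on which averaging proofs rest.

The interlacing rules are admissible, as is greedy minimization of the Frobenius or spectral norm. So is every nonconstant ratio of linear forms in $p$ with positive denominator and coefficients continuous in the history. This includes the barrier potentials $\pm\sum_i(x-\mu[p]_i)^{-1}$ with $x\notin[0,\mu_1]$. Rules that use column lengths, such as pivoted QR, are outside the definition.

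Our main result answers Problem 1.1 negatively for admissible rules and simple spectra over $\mathbb C$.

**Theorem 1.1.** Let $\lambda$ be a simple spectrum with $t$ entries, let $1\le k<t$, and let $E$ be an error measure. For every admissible rule and every $\varepsilon>0$, there is a matrix $\mathbf A\in\mathbb C^{t\times d}$ with spectrum $\lambda$ and $d\le t^2+2k$ such that:

1. every run returns a set $S$ with $E(\lambda(S))>E(T^k\lambda)-\varepsilon$;
2. the span of some $k$ columns contains the leading $k-1$ left singular vectors of $\mathbf A$.

Consequently,

$$\min_{\text{admissible rules}}\ \sup_{\mathbf A,\ \text{runs}}E(\lambda(S))=E(T^k\lambda),\tag{4}$$

where $\mathbf A$ ranges over complex matrices with spectrum $\lambda$. The interlacing rule for $E$ attains the minimum.

The value (4) is $\rho_k(\lambda)$ for the spectral norm. For the Frobenius norm it is $(k+1)e_{k+1}(\lambda)/e_k(\lambda)$, where $e_k$ is the $k$-th elementary symmetric polynomial. By part 2, the lower bound holds even on matrices with a $k$-subset as accurate as the best approximation of rank $k-1$.

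The next theorem shows that departing from the interlacing score has a cost.

**Theorem 1.2.** In the setting of Theorem 1.1, suppose that at the first step the rule scores a profile $q$ strictly below $\bar p$. Then parts 1 and 2 hold with $E(T^k\lambda)$ replaced by $E(T^{k-1}(\lambda[q]))$.

Hence a rule is strictly suboptimal if its first step prefers to the flat profile any profile that the interlacing rule considers worse than flat.

For example, let $\lambda=(3,2,1)$ and $k=1$. Derandomized volume sampling prefers $(\tau,1-\tau,0)$ to $\bar p$ for every $\tau>1/3$. Its worst squared spectral error is therefore at least $8/3$, whereas $\rho_1(\lambda)=(11+\sqrt{13})/6\approx2.43$.

For the interlacing rules we have real examples with few columns.

**Theorem 1.3.** Let $\lambda$ be any spectrum with $t$ entries, let $1\le k<t$, and let $E$ be an error measure. Let $h\ge t$ be the order of a real Hadamard matrix. For every $\varepsilon>0$ there is $\mathbf A\in\mathbb R^{(t+k)\times(h+2k)}$ such that:

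1. the eigenvalues of $\mathbf A\mathbf A^{\rm T}$ are within $\varepsilon$ of $\lambda_1,\dots,\lambda_t,0,\dots,0$;
2. every run of the interlacing rule for $E$ has error greater than $E(T^k\lambda)-\varepsilon$;
3. some $k$ columns have squared spectral error at most $\lambda_k+\varepsilon$.

Finally, we compare the output with the best subset. The *approximation ratio* of a rule, on a class of matrices of rank greater than $k$, is the supremum over the class and over runs of

$$\|\mathbf Q_S\mathbf A\|_2^2\Big/\min_{|S'|=k}\|\mathbf Q_{S'}\mathbf A\|_2^2 .$$

Let $R(k,m)$ be the reciprocal of the smallest root of

$$G_{k,m}(z)=\frac1{k!}\,\partial_z^k\big[z^k(1-z)^m\big]=\sum_{i=0}^m\binom mi\binom{k+i}i(-z)^i .$$

Lemma 3.4 shows that $R(k,m)=(4/j_0^2+o(1))km$ as $k,m\to\infty$, where $4/j_0^2\approx0.6917$.

**Theorem 1.4.** Let $k\ge2$.

1. On complex matrices of rank $t>k$, the interlacing rule for $E_1$ has approximation ratio between $R(k-1,t-k)$ and $R(k,t-k)$. Every admissible rule has ratio at least $(k-1)(t-k)/6$.
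2. On real matrices with $d$ columns, the interlacing rule for $E_1$ has approximation ratio between $R(k-1,h-k)$ and $R(k,d-k)$, for every Hadamard order $h$ with $k<h\le d-2k$. In particular, the ratio is $(4/j_0^2+o(1))kd$ when $k\to\infty$ and $k=o(d)$.

These are lower bounds for algorithms. They do not assert that (2) is exact for the best subset. We also do not know whether (4) holds over $\mathbb R$.

### 1.3 Comparison with related works

#### 1.3.1 Lower bounds for all subsets

Boutsidis, Drineas and Magdon-Ismail [4] gave a matrix on which every $k$-subset has squared spectral error about $(d/k)\lambda_{k+1}$. The evidence for sharpness in [5] consists of this example and a comparison, up to a constant factor, for power-law spectra. In the Frobenius norm, Deshpande et al. [8] and Dereziński, Khanna and Mahoney [6] constructed special spectra for which volume sampling is nearly optimal.

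Since all subsets are poor in these constructions, they do not separate an algorithm from the optimum. Fornace [2, Section 4.2] asks how close the volume sampling value is to the worst-case optimum for a given spectrum. Equation (4) answers the variant in which the optimum is replaced by the best admissible rule, for complex matrices with simple spectrum.

The conjecture of Goreinov, Tyrtyshnikov and Zamarashkin [9] would give a subset with squared spectral error at most $d\lambda_{k+1}$ for every real matrix. It remains open in general; see [14]. The matrices behind Theorem 1.4(2) show that the algorithm of [5] can miss this target by a factor of order $k$.

#### 1.3.2 Lower bounds for greedy algorithms

Kahan's matrix [10] is the classical bad input for pivoted QR. Altschuler et al. [1] gave a bad input for greedy Frobenius selection. Each of these examples targets one rule and does not have an arbitrary prescribed spectrum.

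The closest precursor of our argument comes from spectral sparsification. Batson, Spielman and Srivastava [3] motivated their algorithm by imagining vectors with equal weight on all current eigenvectors. Srivastava and Trevisan [13] turned this picture into a lower bound for an online game, in which an adversary supplies a new Hadamard basis after each choice.

We borrow this use of flat vectors. The new difficulty is that one matrix must be fixed in advance, although the eigenvectors change after every step.

### 1.4 Technical overview

If every column has the flat profile, then no column improves on (2). Selecting such a column generally destroys the flatness of the others. We therefore arrange for the rule to select other columns, in three steps.

1. The interlacing score is constant on hyperplane sections of the simplex, and the vertices of such a section have at most two nonzero coordinates. By quasi-concavity, the rule prefers to the flat profile some profile that involves only two eigenvectors and makes almost no progress.
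2. Such a pivot merges two eigenvectors into one. If the two corresponding coordinates of a flat vector differ in phase by $\pm\pi/2$, the vector remains flat after the merge. These phase conditions can be met at all $k$ steps at once.
3. We insert the desired pivots as short columns on a moment curve. They then have the same effect in whatever order the rule selects them.

### 1.5 Organization

Section 2 analyzes one pivoting step. Section 3 gives the constructions and proves Theorems 1.1–1.4.

## 2 Preliminaries

### 2.1 Notations

We write $\mathbf e_i$ for the standard basis vectors and $\mathrm i$ for the imaginary unit. For a positive semidefinite matrix $\mathbf K$, let $\operatorname{sp}(\mathbf K)$ be its nonincreasing list of positive eigenvalues. Spectra are padded with zeros when compared, which does not change $P_\mu$.

Given $\mathbf K$ and orthonormal vectors $\mathbf u_1,\dots,\mathbf u_k$, let $\mathbf Q_s$ be the orthogonal projection onto $\{\mathbf u_1,\dots,\mathbf u_s\}^\perp$, with $\mathbf Q_0=\mathbf I$. Put

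$$\mathbf K_s=\mathbf Q_s\mathbf K\mathbf Q_s,\qquad\lambda^s=\operatorname{sp}(\mathbf K_s).$$

When $\lambda^s$ is simple, a vector $\mathbf f$ is *flat at level $s$* if $|\mathbf w^*\mathbf f|^2=\theta$ for every unit eigenvector $\mathbf w$ of $\mathbf K_s$ with eigenvalue $\theta>0$.

### 2.2 The operator $T$

The following facts are standard.

**Lemma 2.1.**

1. The map $\mathbf K\mapsto T^j\operatorname{sp}(\mathbf K)$ is continuous on $n\times n$ positive semidefinite matrices of rank greater than $j$.
2. We have $T\mu\le\mu$ entrywise, and $\mu\le\nu$ implies $T\mu\le T\nu$.
3. If $n\ge3$ and $\mu_1>\nu_1>\mu_2>\dots>\nu_{n-1}>\mu_n>0$, then $T\mu$ and $T\nu$ interlace strictly in the same way.

*Proof.* For part 1, put $P(z)=\det[\mathbf I-z\mathbf K]$. Then $P^{(j)}(0)\ne0$, and the monic polynomial $x^{n-j}P^{(j)}(1/x)/P^{(j)}(0)$ has the padded list $T^j\operatorname{sp}(\mathbf K)$ as its roots.

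The first assertion of part 2 follows from Rolle's theorem. For simple $\mu$, the entries of $T\mu$ solve $\sum_i\mu_i/(x-\mu_i)=0$. Away from the poles, the left side decreases in $x$ and increases in each $\mu_i$. This gives monotonicity for simple spectra, and part 1 gives it in general.

Part 3 is V. A. Markov's lemma that differentiation preserves strict interlacing, applied to $P_\mu$ and $P_\nu$. It follows from Rolle's theorem and the Hermite–Kakeya theorem; see [12, Chapter 6]. ∎

### 2.3 One pivoting step

Let $\mathbf u$ be a unit vector and $\mathbf Q=\mathbf I-\mathbf u\mathbf u^*$. Cramer's rule, in an orthonormal basis containing $\mathbf u$, gives

$$\det[\mathbf I-z\mathbf Q\mathbf K\mathbf Q]=\det[\mathbf I-z\mathbf K]\cdot\mathbf u^*(\mathbf I-z\mathbf K)^{-1}\mathbf u .$$

For $\mathbf u$ in the range of $\mathbf K$, this is (3).

**Lemma 2.2.** Let $\mu$ be a simple spectrum with $n$ entries and let $0\le j\le n-2$. Let $E=E_{\rm F}$, or $E=E_r$ with $r\le n-1-j$, and put $\Psi(p)=E(T^j(\mu[p]))$. For every interior point $q$ of $\Delta_n$, there is a nonzero linear form $\ell$ on $\mathbb R^n$ such that

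$$\operatorname{sign}\big(\Psi(p)-\Psi(q)\big)=\operatorname{sign}\ell(p)\qquad\text{for all }p\in\Delta_n.\tag{5}$$

In particular, $\Psi$ satisfies (A2) and (A3), and $\Psi(\mathbf e_a)<\Psi(q)$ for some $a$.

*Proof.* Put $x=\Psi(q)>0$ and $P=P_{\mu[p]}$. By (3), $P$ is linear in $p$. With $\nu=T^j(\mu[p])$, we have

$$(-1)^jP^{(j)}(z)=j!\,e_j(\mu[p])\prod_i(1-\nu_iz),\qquad e_j(\mu[p])>0.\tag{6}$$

For $E=E_{\rm F}$, this gives $\Psi(p)=-P^{(j+1)}(0)/P^{(j)}(0)$. So (5) holds with

$$\ell(p)=(-1)^{j+1}\big(P^{(j+1)}(0)+xP^{(j)}(0)\big).$$

For $E=E_r$, let $\theta=T^j\mu$. If $p$ is interior, then $P$ alternates in sign at the points $1/\mu_i$, so $\mu[p]$ strictly interlaces $\mu$. Lemma 2.1 now gives $\theta_i\ge\nu_i\ge\theta_{i+1}$ for all $p$, with strict inequalities for interior $p$.

In particular, $\theta_r>x>\theta_{r+1}$. For every $p$ we therefore have $\nu_i>x$ when $i<r$, and $\nu_i<x$ when $i>r$. By (6), equation (5) holds with

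$$\ell(p)=(-1)^{j+r}P^{(j)}(1/x).$$

Since $\mu$ is simple, the polynomials $P_\mu/(1-\mu_iz)$ form a basis of the polynomials of degree at most $n-1$. In both cases the functional defining $\ell$ is nonzero on $z^j$, so $\ell\ne0$.

If $q$ is a convex combination of several profiles, then $\ell(q)=0$ forces $\ell\le0$ at one of them. This proves quasi-concavity in the interior, and continuity extends it to $\Delta_n$. A nonzero linear form cannot vanish on a nonempty open subset of $\Delta_n$, which gives (A3). Finally, $\sum_aq_a\ell(\mathbf e_a)=0$ with all $q_a>0$, so $\ell(\mathbf e_a)<0$ for some $a$. ∎

The upper bound in (4) is due to [5] for $E_1$ and to [7] for $E_{\rm F}$. The use of other roots follows [11]. We include the short proof.

**Proposition 2.1.** The interlacing rule for $E$ is admissible. On a matrix with spectrum $\lambda$, each of its runs has error at most $E(T^k\lambda)$.

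*Proof.* Admissibility follows from Lemmas 2.1 and 2.2. By continuity, the score is quasi-concave also when the current spectrum is not simple.

The average of the column profiles, weighted by squared residual lengths, is $\bar p$. Hence the column chosen at step $s$ satisfies

$$E(T^{k-s}\lambda^s)\le E(T^{k-s+1}\lambda^{s-1}).$$

Combining these $k$ inequalities proves the claim. ∎

## 3 Proofs of the main results

### 3.1 Pivots supported on two eigenvectors

**Lemma 3.1.** Let $\mu$ and $\Psi$ be as in Lemma 2.2. Let $\varphi$ be continuous on $\Delta_n$ and satisfy (A2) and (A3). Suppose that $q=\bar p$ or $\varphi(q)<\varphi(\bar p)$. Then, for every $\varepsilon>0$, there is a profile $p$ with at most two nonzero coordinates such that $\mu[p]$ is simple and

$$\varphi(p)<\varphi(\bar p),\qquad\Psi(p)>\Psi(q)-\varepsilon.\tag{7}$$

*Proof.* We first show that $\bar p$ is not a local minimum of $\varphi$. Suppose that $\varphi\ge\varphi(\bar p)$ on an open ball $U\subset\Delta_n$ centered at $\bar p$. The set $C=\{p\in U:\varphi(p)>\varphi(\bar p)\}$ is open, is convex by (A2), and is nonempty by (A3). Its reflection through $\bar p$ is disjoint from $C$, because $\bar p\notin C$. Then $\varphi$ is constant on this reflection, contradicting (A3).

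Under either hypothesis on $q$, continuity therefore provides an interior point $q'$ satisfying (7). Let $\ell$ be the linear form that Lemma 2.2 associates with $q'$.

The polytope $\Delta_n\cap\ker\ell$ contains $q'$, and $\Psi$ is constant on it. It is cut out of the nonnegative orthant by two equations, so each vertex has at most two nonzero coordinates. By (A2), some vertex $v$ has $\varphi(v)\le\varphi(q')$. This vertex satisfies (7).

Let $v$ lie on the edge joining $\mathbf e_a$ and $\mathbf e_b$. For $p$ on this edge, (3) shows that $\mu[p]$ is obtained by replacing $\mu_a,\mu_b$ with the single entry $p_b\mu_a+p_a\mu_b$. This spectrum is simple except at finitely many points of the edge. A small move along the edge completes the proof. ∎

### 3.2 Columns that stay flat

The following lemma is where complex scalars are needed.

**Lemma 3.2.** Let $\mathbf K=\operatorname{diag}(\lambda)$, and suppose that $\lambda^0,\dots,\lambda^k$ are simple. Assume that each pivot has the form

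$$\mathbf u_s=\sqrt{p_a}\,\mathbf w_a+\sqrt{p_b}\,\mathbf w_b,\qquad p_a,p_b\ge0,\quad p_a+p_b=1,$$

where $\mathbf w_a,\mathbf w_b$ are orthonormal eigenvectors of $\mathbf K_{s-1}$ with positive eigenvalues. Then there is a complex matrix $\mathbf F$ with at most $t^2$ columns such that $\mathbf F\mathbf F^*=\mathbf K$. Each column of $\mathbf F$ is a positive multiple of a vector that is flat at all levels $0,\dots,k$.

*Proof.* For $s=k,\dots,0$, we construct a finitely supported random vector $\mathbf f_s$ in the range of $\mathbf Q_s$. It will be flat at levels $s,\dots,k$ and satisfy $\mathbb E\,\mathbf f_s\mathbf f_s^*=\mathbf K_s$.

For $s=k$, take the coordinates in an eigenbasis of $\mathbf K_k$ to be $\pm\sqrt{\lambda^k_i}$, with independent uniform signs.

Suppose that $\mathbf f_s$ is given, and let $\mu_a,\mu_b$ be the eigenvalues of $\mathbf w_a,\mathbf w_b$. Passing from $\mathbf K_{s-1}$ to $\mathbf K_s$ replaces these two eigenvectors by

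$$\mathbf w=\sqrt{p_b}\,\mathbf w_a-\sqrt{p_a}\,\mathbf w_b,\qquad\text{with eigenvalue }\theta=p_b\mu_a+p_a\mu_b.$$

The other eigenpairs with positive eigenvalue are unchanged. Put $\zeta=\mathbf w^*\mathbf f_s$, so that $|\zeta|^2=\theta$. For a new independent uniform sign $\sigma$, set

$$\mathbf v_\sigma=\sqrt{\mu_a}\,\mathbf w_a+\mathrm i\sigma\sqrt{\mu_b}\,\mathbf w_b,\qquad c_\sigma=\mathbf w^*\mathbf v_\sigma=\sqrt{p_b\mu_a}-\mathrm i\sigma\sqrt{p_a\mu_b}.$$

Then $|c_\sigma|^2=\theta$ for both signs. Define

$$\mathbf f_{s-1}=\mathbf f_s-\zeta\mathbf w+\frac{\zeta}{c_\sigma}\mathbf v_\sigma .$$

Since $|\zeta/c_\sigma|=1$, this vector is flat at level $s-1$. Since $\mathbf Q_s\mathbf v_\sigma=c_\sigma\mathbf w$, we have $\mathbf Q_s\mathbf f_{s-1}=\mathbf f_s$. So it is also flat at all later levels.

It remains to check that its mixed second moments vanish in the eigenbasis of $\mathbf K_{s-1}$.

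- For the pair $\mathbf w_a,\mathbf w_b$, the moment is $-\mathrm i\sqrt{\mu_a\mu_b}\,\mathbb E\sigma=0$.
- For one of these and an unchanged eigenvector $\mathbf w'$, independence of $\sigma$ makes the moment a multiple of $\mathbb E[\zeta\,\overline{\mathbf w'^*\mathbf f_s}]=0$.
- For two unchanged eigenvectors, it vanishes by induction.

Thus $\mathbf K=\mathbb E\,\mathbf f_0\mathbf f_0^*$. The Hermitian $t\times t$ matrices form a real space of dimension $t^2$. By Carathéodory's theorem for cones, $\mathbf K$ is a positive combination of at most $t^2$ of the matrices $\mathbf f_0\mathbf f_0^*$. ∎

### 3.3 Forcing the pivots

The score of a candidate $\mathbf v_s$, after $\mathbf v_1,\dots,\mathbf v_{s-1}$ have been selected, depends only on $\mathbf K=\mathbf A\mathbf A^*$ and the nested subspaces $\operatorname{span}(\mathbf v_1,\dots,\mathbf v_l)$, $l\le s$. We denote it by $\operatorname{sc}(\mathbf K;\mathbf v_1,\dots,\mathbf v_s)$.

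This function is continuous at linearly independent vectors in each of the following cases:

- the rule is admissible, $\mathbf K$ is positive definite of size $t$, and the spectra before step $s$ are simple, by (A1);
- the rule is an interlacing rule and $\operatorname{rank}\mathbf K>k$, by Lemma 2.1. Here formula (1) defines the score even for vectors outside the range of $\mathbf K$.

**Lemma 3.3.** Let $\mathbf u_1,\dots,\mathbf u_k$ be orthonormal, and suppose that one of these two cases holds along this sequence. Let $\mathcal F$ be a finite set of vectors such that, for all $s\in[k]$ and $\mathbf f\in\mathcal F$, we have $\mathbf Q_{s-1}\mathbf f\ne0$ and

$$\operatorname{sc}(\mathbf K;\mathbf u_1,\dots,\mathbf u_s)<\operatorname{sc}(\mathbf K;\mathbf u_1,\dots,\mathbf u_{s-1},\mathbf f).\tag{8}$$

For $\delta>0$, put

$$\mathbf b_j=\sum_{l=1}^k(j\delta)^{l-1}\mathbf u_l,\qquad j\in[k].$$

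Then the following holds for all sufficiently small $\delta$. Suppose that $\|\mathbf A\mathbf A^*-\mathbf K\|_2\le\delta$. Suppose also that the columns of $\mathbf A$ consist of nonzero multiples of all the $\mathbf b_j$, together with multiples of vectors within distance $\delta$ of $\mathcal F$. Then every run on $\mathbf A$ has residual $\mathbf Q_k\mathbf A$.

*Proof.* Fix an ordering $j_1,\dots,j_k$ of $[k]$. The divided difference of the curve $x\mapsto\sum_lx^{l-1}\mathbf u_l$ at $j_1\delta,\dots,j_s\delta$ equals $\mathbf u_s+O(\delta)$. The first $s$ of these divided differences span the same space as $\mathbf b_{j_1},\dots,\mathbf b_{j_s}$. Hence this space tends to $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_s)$ as $\delta\to0$, uniformly over the finitely many orderings.

Suppose that a run has so far selected multiples of $s-1$ of the $\mathbf b_j$. Each remaining $\mathbf b_j$ has a score close to the left side of (8). Each column of the other kind has a score close to the right side of (8) for some $\mathbf f\in\mathcal F$. For small $\delta$, the run must therefore select another $\mathbf b_j$.

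By induction it selects all of them. Their span is exactly $\operatorname{span}(\mathbf u_1,\dots,\mathbf u_k)$, by the Vandermonde determinant. ∎

### 3.4 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* Let $\mathbf K=\operatorname{diag}(\lambda)$. We choose the pivots inductively. At step $s$, apply Lemma 3.1 with $\mu=\lambda^{s-1}$, $j=k-s$, $q=\bar p$, and the score $\varphi$ of the given rule. Let $\mathbf u_s$ be the combination of two eigenvectors of $\mathbf K_{s-1}$ with the resulting profile.

Then $\lambda^s$ is simple, $\mathbf u_s$ scores strictly below the flat profile, and we may arrange that

$$E(T^{k-s}\lambda^s)>E(T^{k-s+1}\lambda^{s-1})-\varepsilon/k.$$

Summing over $s$ gives

$$E(\lambda^k)>E(T^k\lambda)-\varepsilon.\tag{9}$$

Take $\mathbf F$ from Lemma 3.2, and let $\mathcal F$ be its set of columns. These columns have the flat profile at every step, so (8) holds. Choose $\delta$ as in Lemma 3.3 and fix $\mathbf f\in\mathcal F$. For small $\eta>0$, define

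$$\mathbf B=\eta\,[\,\mathbf b_1,\dots,\mathbf b_k,\ \mathbf f,\ \mathbf f+\delta\mathbf e_1,\dots,\mathbf f+\delta\mathbf e_{k-1}\,]\tag{10}$$

and

$$\mathbf A=\big[\,(\mathbf K-\mathbf B\mathbf B^*)^{1/2}\mathbf K^{-1/2}\mathbf F,\ \ \mathbf B\,\big].$$

Then $\mathbf A\mathbf A^*=\mathbf K$ exactly, and $\mathbf A$ has at most $t^2+2k$ columns. The first block tends to $\mathbf F$ as $\eta\to0$, so Lemma 3.3 applies for small $\eta$. Every run therefore ends with the spectrum $\lambda^k$, and (9) proves part 1.

The span of the last $k$ columns contains $\mathbf e_1,\dots,\mathbf e_{k-1}$, which proves part 2. Equation (4) follows from part 1 and Proposition 2.1. ∎

*Proof of Theorem 1.2.* In the first application of Lemma 3.1, use the given $q$ in place of $\bar p$. Then (9) becomes $E(\lambda^k)>E(T^{k-1}(\lambda[q]))-\varepsilon$. The rest of the proof is unchanged. ∎

### 3.5 Proof of Theorem 1.3

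Over $\mathbb R$, we merge an eigenvector with a null direction, which requires no phases.

*Proof.* By Lemma 2.1, we may perturb $\lambda$ and assume that it is simple. Let $\mathbf H$ consist of $t$ rows of a Hadamard matrix of order $h$, and put

$$\mathbf F=\frac1{\sqrt h}\begin{bmatrix}\operatorname{diag}(\sqrt\lambda)\,\mathbf H\\ \mathbf 0_{k\times h}\end{bmatrix},\qquad\mathbf K=\mathbf F\mathbf F^{\rm T}=\operatorname{diag}(\lambda,0,\dots,0).$$

The columns of $\sqrt h\,\mathbf F$ are flat at level $0$.

Suppose that $\mathbf u_1,\dots,\mathbf u_{s-1}$ have been chosen in the span of $\mathbf e_1,\dots,\mathbf e_{t+s-1}$, and that $\mu=\lambda^{s-1}$ is simple. Put $j=k-s$ and $x=E(T^{j+1}\mu)$. This $x$ is the score of the flat profile.

By Lemma 2.2, deleting some entry $\mu_a$ gives a spectrum with score less than $x$. Let $\mathbf w_a$ be the corresponding unit eigenvector of $\mathbf K_{s-1}$, and consider

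$$\mathbf u_s=\sqrt\tau\,\mathbf w_a+\sqrt{1-\tau}\,\mathbf e_{t+s},\qquad0\le\tau\le1.$$

This pivot replaces the eigenpair $(\mu_a,\mathbf w_a)$ by

$$\big((1-\tau)\mu_a,\ \ \sqrt{1-\tau}\,\mathbf w_a-\sqrt\tau\,\mathbf e_{t+s}\big).$$

The columns of $\sqrt h\,\mathbf F$ are orthogonal to $\mathbf e_{t+s}$, so they remain flat at level $s$.

The score of $\mathbf u_s$ is continuous in $\tau$. At $\tau=0$ it equals $E(T^j\mu)\ge x$, and at $\tau=1$ it is less than $x$. It therefore lies in $(x-\varepsilon/(2k),x)$ for all $\tau$ in some open subinterval of $(0,1)$. Choose such a $\tau$ for which $\lambda^s$ is simple.

After $k$ steps, the columns of $\mathbf F$ satisfy (8), and $E(\lambda^k)>E(T^k\lambda)-\varepsilon/2$. Set $\mathbf A=[\mathbf F,\mathbf B]$, with $\mathbf B$ as in (10).

As $\eta\to0$, we have $\mathbf A\mathbf A^{\rm T}\to\mathbf K$. This gives part 1, and part 2 then follows from Lemma 3.3. Part 3 holds because the span of the last $k$ columns contains $\mathbf e_1,\dots,\mathbf e_{k-1}$. ∎

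**Remark 3.1.** Since (8) is strict, the lower bounds persist when scores are computed with sufficiently small error.

They also persist for columns of equal length, if more columns and a small change of spectrum are allowed. Replace each column $\mathbf a$ by $\lceil M\|\mathbf a\|^2\rceil$ copies of $\mathbf a/(\sqrt M\|\mathbf a\|)$. This changes $\mathbf A\mathbf A^*$ by $O(1/M)$, so Lemma 3.3 still applies for large $M$.

### 3.6 Proof of Theorem 1.4

The polynomials $G_{k,m}$ are of Jacobi type, like those used for restricted invertibility in [11].

**Lemma 3.4.** If $\lambda$ has more than $k$ and at most $k+m$ entries, then $\rho_k(\lambda)\le R(k,m)\lambda_{k+1}$. The constant is approached by spectra with $k$ entries equal to $L$ and $m$ entries equal to $1$, as $L\to\infty$. Moreover, $R(k,m)/(km)\to4/j_0^2$ as $k,m\to\infty$.

*Proof.* Normalize $\lambda_{k+1}=1$. By Lemma 2.1, $\rho_k(\lambda)$ is at most the value of $\rho_k$ at the stated spectrum with $L\ge\lambda_1$, and this value is nondecreasing in $L$. Since

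$$(-L)^{-k}(1-Lz)^k(1-z)^m\longrightarrow z^k(1-z)^m,$$

its limit is $R(k,m)$.

The coefficient of $(-y)^i$ in $G_{k,m}(y/(km))$ tends to $1/(i!)^2$ and is at most $2^i/i!$. Hence $G_{k,m}(y/(km))\to J_0(2\sqrt y)$ locally uniformly in $\mathbb C$. By Hurwitz's theorem, the smallest root in $y$ tends to $j_0^2/4$. ∎

*Proof of Theorem 1.4.* Every $k$-subset has squared spectral error at least $\lambda_{k+1}$. Both upper bounds therefore follow from (2) and Lemma 3.4.

**Lower bounds for the interlacing rule.** Let $\lambda$ be simple. We modify the constructions of Sections 3.4 and 3.5 by taking $\mathbf u_1=\mathbf e_1$, so that $\lambda^1=(\lambda_2,\dots,\lambda_t)$. This pivot is compatible with flatness in both constructions.

By Lemma 2.1(2), the profile $\mathbf e_1$ has the least score among the vertices of $\Delta_t$. By Lemma 2.2, it therefore scores strictly below every interior profile. Choose $\mathbf u_2,\dots,\mathbf u_k$ and $\mathbf F$ as before.

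Fix a column $\mathbf f$ of $\mathbf F$ and a small $\gamma>0$. Add to $\mathcal F$ the vector

$$\mathbf g=\mathbf e_1+\gamma\,\mathbf Q_1\mathbf f.$$

At the first step, its profile is interior. At every later step, its residual is parallel to that of $\mathbf f$. Thus (8) holds for $\mathbf g$ as well.

In (10), replace the last $k$ vectors by $\mathbf g,\ \mathbf g+\delta\mathbf e_2,\dots,\mathbf g+\delta\mathbf e_k$. Their span does not depend on $\delta$, and it tends to $\operatorname{span}(\mathbf e_1,\dots,\mathbf e_k)$ as $\gamma\to0$. Choosing $\gamma$, then $\delta$, then $\eta$ small, we obtain a matrix on which every run satisfies

$$\|\mathbf Q_S\mathbf A\|_2^2>\rho_{k-1}(\lambda_2,\dots,\lambda_t)-\varepsilon,\qquad\text{while}\qquad\min_{|S'|=k}\|\mathbf Q_{S'}\mathbf A\|_2^2\le\lambda_{k+1}+\varepsilon.$$

Let the first $k$ entries of $\lambda$ approach $L$ and the others approach $1$. Then let $L\to\infty$ and $\varepsilon\to0$. By Lemma 3.4, the approximation ratio is at least $R(k-1,t-k)$.

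In the real case, take $t=h$ and append zero columns to reach $d$ columns. Paley's construction gives a Hadamard matrix of order $N+1$ for every prime $N\equiv3\pmod4$. By the prime number theorem for arithmetic progressions, we may take $h=(1-o(1))d$ when $k=o(d)$. Lemma 3.4 then gives the asymptotic formula in part 2.

**Lower bound for every admissible rule.** Put $m=t-k$. Theorem 1.1 shows that the approximation ratio is at least $\rho_k(\lambda)/\lambda_k$ for every simple $\lambda$.

Let the first $k-1$ entries approach $L$ and the other $m+1$ approach $1$, and then let $L\to\infty$. The polynomial $P_{T^k\lambda}$ tends to

$$\frac{G'_{k-1,m+1}(z)}{G'_{k-1,m+1}(0)}=1-c_1z+c_2z^2-\cdots,$$

where

$$c_1=\frac{m(k+1)}2,\qquad c_2=\binom m2\frac{(k+1)(k+2)}6 .$$

The reciprocals $\nu_i$ of its roots are positive, so

$$\max_i\nu_i\ge\frac{\sum_i\nu_i^2}{\sum_i\nu_i}=c_1-\frac{2c_2}{c_1}=\frac{(k-1)m+2k+4}{6}.$$

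This exceeds $(k-1)(t-k)/6$ and completes the proof. ∎
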